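# On the Limits of a Fixed Data Order for Non-Convex Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental gradient and single shuffle SGD read the training set in the same order in every epoch, which keeps memory access sequential. We determine the cost of this restriction for smooth non-convex sums of $n$ functions, for every first-order method and up to one logarithmic factor.

Let $K=LF_0/\varepsilon$ be the iteration complexity of gradient descent and $\sigma^2\gtrsim\varepsilon/n$ the gradient variance. For $K\gtrsim n\log^2 n$, every fixed-order method must read $\Omega\big(nK\min\{1,\sigma^2/\varepsilon\}/\log n\big)$ examples. This holds with unlimited memory and randomness, whether the order is random or optimized for the instance. Hence incremental gradient is near-optimal when $\sigma^2\le\varepsilon$, and otherwise no method beats full-batch gradient descent by more than $O(\log n)$. Independent sampling can be $\Omega(n/\log n)$ times faster. The proof constructs a function that learns the data order from the progress of the method minimizing it.

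## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big]\tag{1}$$
with $L$-smooth, possibly non-convex components. The goal is a point with $\|\nabla f(x)\|^2\le\varepsilon$. We write $F_0$ for the initial gap, $\sigma^2$ for the variance of the component gradients, and
$$K:=LF_0/\varepsilon .$$

Gradient descent (GD) needs $O(nK)$ component gradients. Independent sampling can be much cheaper: SGD needs $O(K+K\sigma^2/\varepsilon)$ (Ghadimi & Lan, 2013), and variance reduction needs $O(n+\sqrt nK)$ (Fang et al., 2018; Li et al., 2021).

Random access to a large dataset is slow, so many systems shuffle the data once and then cycle through it. For the plain update $x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t)$ in such an order, Koloskova, Doikov, Stich & Jaggi (2024) proved the complexity bound
$$O\Big(K+nK\min\Big\{\frac{\sigma}{\sqrt\varepsilon},\frac{\sigma^2}{\varepsilon}\Big\}\Big).\tag{2}$$
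Their analysis removed $n$ from the first term. The second term still makes (2) no better than GD once $\varepsilon\le\sigma^2$.

The remaining factor $n$ could come from the analysis, from the plain update, or from the order itself. A random permutation has $n\log n$ bits of entropy and is drawn after the objective is fixed. One might therefore hope that variance reduction, adaptive steps, random skipping or injected noise would recover the speed of independent sampling. We show that none of them can.

Our contributions are the following.

- **Fixed orders.** We prove a lower bound for all randomized first-order methods that matches the better of (2) and GD up to $O(\log n)$ (Table 1). One instance is hard for all $n!$ orders at once.
- **Cache misses and randomness.** When $\sigma^2\gtrsim\varepsilon$, the number of sequential passes plus the number of random jumps must be $\Omega(K/\log n)$. A data loader also needs $\Omega(K/\log n)$ random bits to escape the bound.
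- **Technique.** The hard function forces a method to disclose which examples it has used. A regularization lemma then turns invariant subspaces into lower bounds against arbitrary methods.

| Access to the data | Known upper bound | Lower bound in this work |
|---|---|---|
| Independent sampling | $O(\min\{K+K\sigma^2/\varepsilon,\ n+\sqrt nK\})$ | – |
| Fixed order, $\varepsilon/n\lesssim\sigma^2\le\varepsilon$ | $O(nK\sigma^2/\varepsilon)$, by (2) | $\Omega\big(nK\sigma^2/(\varepsilon\log n)\big)$ |
| Fixed order, $\sigma^2\ge\varepsilon$ | $O(nK)$, by GD | $\Omega(nK/\log n)$ |

*Table 1. Number of examples read to reach accuracy $\varepsilon$. The lower bounds hold for all methods, in high dimension, when $K\gtrsim n\log^2n$.*

## 2 Related work

**Guarantees for shuffling.** Mishchenko et al. (2020) analyzed shuffled SGD on non-convex sums with stepsizes $O(1/(Ln))$, and Koloskova et al. (2024) allowed stepsizes $O(1/L)$. For convex components, Liu (2026) proved that reshuffling in every epoch dominates SGD; Chen & Zhang (2026) study its last iterate at large stepsizes. De Sa et al. (2026) give sharp single shuffle rates for Gaussian least squares. Lu et al. (2022) choose the order from observed gradients.

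**Lower bounds.** Safran & Shamir (2020), Cha et al. (2023) and Liu (2026) prove lower bounds for the plain update. These do not constrain other methods that use the same order. Oracle lower bounds with unrestricted access (Fang et al., 2018; Zhou & Gu, 2019) cannot exceed $O(n+\sqrt nK)$, since that rate is attained.

The closest result is by Emmenegger et al. (2022), who show that *deterministic* methods need $\Omega(nK)$ calls. Woodworth & Srebro (2016) prove a convex analogue. Those instances are built with knowledge of the indices the method will use, and one random shuffle removes that knowledge. To our knowledge, no earlier bound ruled out complexity $O(n+\sqrt nK)$ under a single shuffle.

**Sources of our techniques.** Chains, random embeddings and soft clipping follow Carmon et al. (2020) and Woodworth & Srebro (2016). Confining the noise to the last active link follows Arjevani et al. (2023). Extracting a hidden sample from accurate answers is the theme of lower bounds in adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015), and Amir et al. (2021) make GD overfit its sample in a related spirit. We also use the halving algorithm (Littlestone, 1988), measurements on tensor powers as in quantum state discrimination (Helstrom, 1976), and a variant of the regularization of Lasry & Lions (1986).

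## 3 The Algorithms

A *method* makes at most $T$ oracle calls. In call $t$ there is an index $i_t\in[n]$. The method picks a point $x_t$ and receives $f_{i_t}(x_t)$ and $\nabla f_{i_t}(x_t)$. The point may be any measurable function of a random seed, of $i_1,\dots,i_t$, and of the earlier answers. After the last call, the method outputs a point in the same way.

Memory and computation are unlimited, and $x_t$ need not lie in the span of past gradients. Every evaluation of a component counts as a call.

We restrict only the *access sequence* $(i_t)$, which must lie in a set $\mathcal O$ of permitted sequences. Our bounds hold for all members of $\mathcal O$ simultaneously. The sequence may therefore be chosen at random, adaptively, or by someone who knows the instance.

**Example 3.1 (Fixed order).** The components are arranged on a cycle by a permutation $\pi$. Each *visit* loads the next component, on which the method may make any number of calls. Incremental gradient (IG) uses a given $\pi$, and single shuffle (SS) uses a uniformly random one. With a *window* of size $w$, the method may also call any of the last $w$ loaded components. This covers minibatches, local steps and local reshuffling.

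**Example 3.2 (Fixed layout with seeks).** The method reads sequentially as above, without a window, but may also jump to any position on the cycle. Each jump is a *seek*, our model of a cache miss.

**Example 3.3 (Loader with a short seed).** The set $\mathcal O$ is arbitrary and has at most $2^b$ members. A pseudorandom sampler with a $b$-bit seed is of this kind.

## 4 Assumptions

**Assumption 4.1.** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le F_0$, and
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x .$$

These are the assumptions under which (2) holds.

### 4.1 Quantifying the data orders

We measure a set of access sequences by how many coarse descriptions it takes to cover it.

**Definition 4.2 (Schedule number).** A *schedule* of length $m$ and width $w$ is a list $(B_1,\dots,B_m)$ of subsets of $[n]$, each of size at most $w$. A sequence *follows* the schedule if it can be cut into $m$ consecutive, possibly empty segments such that all entries of segment $k$ lie in $B_k$. Let $\mathcal N(\mathcal O;m,w)$ be the least size of a family of such schedules in which every member of $\mathcal O$ follows some schedule.

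The sequence correlation of Koloskova et al. (2024) depends on the gradients and controls one algorithm. The schedule number depends only on the loader and constrains every algorithm. For a fixed order and at most $mw$ visits, it is at most $n!$ however large $m$ is.

### 4.2 How a function can learn the order

This subsection is informal. The hard function is shaped like a tree. At each node, the components on an approved list reveal a descent direction, each with its own tag. The tag determines which child the method can enter. The path through the tree thus records which components were available.

Each list excludes the components that are likely to come soon, given this record. Every quick step then eliminates a constant fraction of the candidate orders, so there can be only about $\log n!$ quick steps.

The main difficulty is that a method can average many tags and shrink them to size $1/\sqrt n$. We magnify them by $O(\log n)$ tensor squarings. Squaring commutes with rotations, so it gives no hint about how to remove the tags. This step causes our only logarithmic loss.

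## 5 Main theorem

**Theorem 5.1.** There is an absolute constant $c>0$ such that the following holds. Let $n\ge2$ and $L,F_0,\sigma,\varepsilon>0$, and put
$$\beta=\min\Big\{\frac12,\frac{c\sigma^2}{\varepsilon}\Big\},\qquad m=\Big\lfloor\frac{cK}{\log n}\Big\rfloor .$$
Let $\mathcal O$ be a nonempty set of access sequences of length at most $T$. Suppose that $m\ge1$ and that, for some integer $w\ge1$,
$$\mathcal N(\mathcal O;m,w)<\Big(\frac{\beta n}{4w}\Big)^m.\tag{3}$$
Then for every method there are a dimension $d$ and an instance satisfying Assumption 4.1 with the following property. With probability at least $0.99$ over the seed, for every sequence in $\mathcal O$, all query points and the output satisfy $\|\nabla f(x)\|^2>\varepsilon$.

The proof is in Appendix A. The number of calls $T$ affects only the dimension.

### 5.1 Implications for the Special Cases

Below, $C$ is a sufficiently large absolute constant and $n\ge C$. A method *needs* a resource if, with less of it, the method fails on some instance in the sense of Theorem 5.1. The proofs are in Appendix B.

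**Corollary 5.2 (IG and SS, Ex. 3.1).** Let $K\ge Cn\log^2n$ and $\sigma^2\ge C\varepsilon/n$. Every fixed-order method needs
$$\Omega\Big(\frac{nK}{\log n}\min\Big\{1,\frac{\sigma^2}{\varepsilon}\Big\}\Big)$$
visits, even with a window of size $\lfloor\beta n/32\rfloor$.

GD and IG both run in a fixed order, so this is tight up to $O(\log n)$. For $\sigma^2=\Theta(\varepsilon)$, SGD solves the same instances with $O(K)$ calls. For every $\sigma^2\ge\varepsilon$, the $\sqrt n$ gain of variance reduction shrinks to at most $O(\log n)$.

**Corollary 5.3 (Seeks, Ex. 3.2).** Let $K\ge Cn\log^2n$ and $\sigma^2\ge C\varepsilon$. A method that makes $Pn$ visits and $s$ seeks needs
$$P+s=\Omega(K/\log n).$$

For $\sigma^2=\Theta(\varepsilon)$, GD uses $O(K)$ passes and SGD uses $O(K)$ seeks. Up to the logarithm, a complete sequential pass is thus worth one random access.

**Corollary 5.4 (Short seeds, Ex. 3.3).** Let $K\ge C\log n$ and $\sigma^2\ge C\varepsilon$. With a $b$-bit loader, every method needs at least
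$$m\big\lfloor 2^{-b/m}n/9\big\rfloor$$
calls. For $b\le m$, this is $\Omega(nK/\log n)$.

For $\sigma^2=\Theta(\varepsilon)$, the indices used by SGD take $O(K\log n)$ bits. So the amount of randomness needed in the data order is linear in $K$, up to logarithms.

### 5.2 The first epoch and Random Reshuffling

Corollary 5.2 requires some condition of the form $K\gtrsim n$. In the first $n/2$ steps of SS, the next index is conditionally uniform on at least $n/2$ values. Hence $\mathbb E\|\nabla f_{i_t}(x_t)-\nabla f(x_t)\|^2\le2\sigma^2$. With $\gamma=1/L$ and $T\le n/2$, smoothness gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2LF_0}{T}+2\sigma^2 .$$
For $\sigma^2=\varepsilon/4$, the complexity is therefore $O(K)$ when $1\le K\le n/10$. It jumps to $\Omega(nK/\log n)$ by the time $K=Cn\log^2n$.

Random reshuffling draws a new permutation in every epoch. It has too many schedules for (3), so Theorem 5.1 does not give the bound of Corollary 5.2 for it.

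## 6 Conclusion

At high accuracy, the worst-case cost of a fixed data order is that of the better of incremental gradient and gradient descent, up to $O(\log n)$. Smoothness and bounded variance alone therefore cannot explain the practical success of single shuffling, for any optimizer.

Three limitations remain. We do not know whether the factor $\log n$ is necessary. We do not determine the complexity when $K\ll n$ and the noise is large. Finally, our instances have dimension at least exponential in $K$, so they exclude dimension-free guarantees but leave room for dimension-dependent ones.

## A Proofs

All spaces are finite-dimensional and Euclidean, and $P_V$ is the orthogonal projection onto $V$. A function is $a$-smooth if its gradient is $a$-Lipschitz. The letter $C$ denotes absolute constants that may change from line to line; none depends on $c$. Condition (3) implies $\beta\ge1/n$.

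### A.1 Useful lemmas

The nodes of our tree are the words over $[n]$ of length at most $m$. Given lists $W(v)\subseteq[n]$, call a word $j_1\dots j_k$ *admissible* if $j_l\in W(j_1\dots j_{l-1})$ for all $l\le k$. The word *occurs* in a sequence $(i_t)$ if $j_l=i_{t_l}$ for some times $t_1\le\dots\le t_k$. Equal times are allowed.

**Lemma A.1 (Lists).** Under (3), there are lists with $|W(v)|\ge(1-\beta)n$ such that no admissible word of length $m$ occurs in a member of $\mathcal O$.

*Proof.* A *hypothesis* is a schedule from an optimal family together with a nondecreasing map $s:[m]\to[m]$. There are at most $4^m\mathcal N(\mathcal O;m,w)$ hypotheses.

For $v=j_1\dots j_k$, let $\nu(v)$ count the hypotheses with $j_l\in B_{s(l)}$ for all $l\le k$. Then $\sum_j\nu(vj)\le w\nu(v)$. Define
$$W(v)=\Big\{j:\ \nu(vj)\le\frac{w}{\beta n}\nu(v)\Big\}.$$
By Markov's inequality, this omits at most $\beta n$ indices.

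An admissible word of length $m$ has $\nu(v)\le\mathcal N(\mathcal O;m,w)\,(4w/\beta n)^m<1$. If it occurred in a member of $\mathcal O$, the segments containing $t_1,\dots,t_m$ would define a hypothesis counted by $\nu(v)$. This is a contradiction. ∎

The next lemma makes nearly invariant subspaces exactly invariant. It also makes the function uninformative in a neighborhood of each of them.

**Lemma A.2 (Regularization).** Let $\mathcal V$ be a finite family of subspaces of $X$ that contains $X$ and is closed under intersection. Let $\operatorname{rk}:\mathcal V\to\{0,\dots,h\}$ be strictly increasing under inclusion. Let $\kappa\ge1$ satisfy
$$\operatorname{dist}(x,V\cap V')\le\kappa\operatorname{dist}(x,V)\qquad(V,V'\in\mathcal V,\ x\in V').\tag{4}$$
Fix $\delta>0$ and put $\eta=\delta(25\kappa)^{-h}$. Let $F$ be $1$-smooth, with $\operatorname{dist}(\nabla F(x),V)\le\eta$ whenever $x\in V\in\mathcal V$.

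Then there is a convex $4$-smooth function $G$ such that
$$G(x)=G(P_Vx)\quad\text{whenever }V\in\mathcal V\text{ and }\operatorname{dist}(x,V)\le\eta.\tag{5}$$
The function $\tilde F=\|\cdot\|^2-G$ satisfies $|\tilde F-F|\le\delta^2$ and $\|\nabla\tilde F-\nabla F\|\le4\delta$ everywhere. Moreover, $\nabla\tilde F(V)\subseteq V$ for all $V\in\mathcal V$.

*Proof.* **Conjugates.** Suppose $\Gamma$ is differentiable and $a$-strongly convex, and $\operatorname{dist}(\nabla\Gamma,V)\le\eta$ on $V$. Then $\operatorname{dist}(\nabla\Gamma^*,V)\le\eta/a$ on $V$. To see this, take $p\in V$ and let $x$ minimize $\Gamma-\langle p,\cdot\rangle$ over $V$. The vector $\nabla\Gamma(x)-p$ is orthogonal to $V$, so its norm is at most $\eta$. Since $\nabla\Gamma^*$ is $1/a$-Lipschitz, $\|\nabla\Gamma^*(p)-x\|\le\eta/a$.

The function $G_0=\|\cdot\|^2-F$ is $1$-strongly convex and $3$-smooth. Hence $A=G_0^*-\frac18\|\cdot\|^2$ is $\frac1{12}$-strongly convex and $1$-smooth. Put $p_z=\nabla A^*(z)$, which is $12$-Lipschitz in $z$. Applying the observation to $G_0$ and then to $A$ gives
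$$\operatorname{dist}(z,V)\le\eta\ \Longrightarrow\ \operatorname{dist}(p_z,V)\le24\eta.\tag{6}$$

**A bonus for small subspaces.** Let $V(p)$ be the smallest member of $\mathcal V$ containing $p$. Define
$$b(p)=\delta^2(25\kappa)^{-2\operatorname{rk}V(p)}\in[\eta^2,\delta^2],\qquad Q(z)=\max_p\{\langle z,p\rangle-A(p)+b(p)\}.$$
The maximum exists because $b$ is upper semicontinuous. The function $Q$ is convex, and $A^*\le Q\le A^*+\delta^2$. The expression being maximized equals $A^*(z)-\ell(p)+b(p)$, where
$$\tfrac1{24}\|p-p_z\|^2\le\ell(p)\le\tfrac12\|p-p_z\|^2 .$$

We claim that if $\operatorname{dist}(z,V)\le\eta$, every maximizer $p$ lies in $V$. Write $b=b(p)$. Comparison with $p_z$ gives $\ell(p)\le b$, so $\|p-p_z\|\le5\sqrt b$. By (6), $\operatorname{dist}(p,V)\le29\sqrt b$.

Suppose $p\notin V$, and let $p'$ be its projection onto $V\cap V(p)\subsetneq V(p)$. By (4), $\|p'-p_z\|\le34\kappa\sqrt b$. Therefore
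$$b(p')-\ell(p')\ge625\kappa^2b-578\kappa^2b>b .$$
This contradicts maximality and proves the claim.

**Smoothing.** Let $G(x)=\min_z\{Q(z)+2\|x-z\|^2\}$. This Moreau envelope is convex and $4$-smooth. The same envelope of $A^*$ equals $(A+\frac18\|\cdot\|^2)^*=G_0$. Thus $0\le G-G_0\le\delta^2$. Since $G-G_0$ is $7$-smooth, its gradient has norm at most $\sqrt{14}\,\delta\le4\delta$.

Let $Q_V$ be defined like $Q$, with $p$ restricted to $V$. Then $Q_V\le Q$ and $Q_V=Q_V\circ P_V$. By the claim, $Q_V=Q$ within distance $\eta$ of $V$. It follows that
$$G(x)\ge\min_{z\in V}\{Q_V(z)+2\|P_Vx-z\|^2\}.$$
If $\operatorname{dist}(x,V)\le\eta$, equality holds: add $x-P_Vx$ to the minimizer on the right. This proves (5). In turn, (5) gives $\nabla G(V)\subseteq V$. ∎

### A.2 Main Lemma

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Define the *tags* and their spans by
$$u_i=\frac{e_0+\sqrt\beta\,e_i}{\sqrt{1+\beta}},\qquad H_S=\operatorname{span}\{u_i:i\in S\},\qquad H=H_{[n]} .$$
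Write $\mathbb R^S$ for the vectors in $\mathbb R^n$ supported on $S$.

For a symmetric bilinear map $B$ with values in a Euclidean space, put
$$\phi_B(x,y)=\frac{\langle y,B(x,x)\rangle}{\|(x,y)\|},\qquad\phi_B(0,0)=0 .$$
This function is linear in $B$ and positively $2$-homogeneous. It is a cubic form divided by the norm, so the product rule shows that it is $C\|B\|$-smooth. Its gradient vanishes at the origin, and
$$\nabla_y\phi_B(x,0)=B(x,x)/\|x\|\qquad(x\ne0).\tag{7}$$

The main lemma gives a smooth function that extracts members of $S$ from any tensor in $H_S^{\otimes N}$ and reveals no other tag.

**Lemma A.3 (Reading the tags).** There are $N=2^J$ with $1\le J\le C\log n$ and a $C$-smooth, positively $2$-homogeneous function $\psi(z,a)$ on $H^{\otimes N}\times\mathbb R^n$ such that:

(a) for every $S\subseteq[n]$, $\nabla\psi$ maps $V_S:=H_S^{\otimes N}\times\mathbb R^S$ into itself;

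(b) for every $z$, there is $r\in\mathbb R^n_{\ge0}$ with $\|r\|=\|z\|$ and $\|\nabla_a\psi(z,0)-r\|\le\|z\|/100$.

*Proof.* **Step 1: a measurement.** On $H$, let $M_j=u_ju_j^\top/n$ for $j\in[n]$, and let $M_0=I-\sum_{j\ge1}M_j\succeq0$. The *winner* of a string $\omega\in\{0,\dots,n\}^N$ is the element of $[n]$ that appears most often, with ties going to the smallest. Set
$$E_i=\sum_{\omega\text{ with winner }i}M_{\omega_1}\otimes\dots\otimes M_{\omega_N}.$$
Then $E_i\succeq0$ and $\sum_iE_i=I$.

Fix a nonempty $S$ and $j\notin S$. Let $x=\sum_{i\in S}\alpha_i(e_0+\sqrt\beta e_i)$ be a unit vector, and put $s=\sum_i\alpha_i$. Then $s^2+\beta\|\alpha\|^2=1$, and
$$\frac1{|S|}\sum_{i\in S}\langle u_i,x\rangle^2-\langle u_j,x\rangle^2=\frac{2\beta s^2+\beta^2\|\alpha\|^2}{(1+\beta)|S|}\ge\frac1{2n^2}.$$

Define $\zeta=\mathbf 1_{\{j\}}-\mathbf 1_S/|S|$ on $\{0,\dots,n\}$. Let $\theta=1/(4n^3)$ and $A=\sum_{k=0}^ne^{\theta\zeta(k)}M_k$. Since $e^{\theta\zeta}\le1+\theta\zeta+\theta^2$,
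$$\langle x,Ax\rangle\le1-\frac{\theta}{2n^3}+\theta^2=1-\frac1{16n^6}.$$
If $j$ wins, then $\sum_l\zeta(\omega_l)\ge0$. Hence $E_j\preceq A^{\otimes N}$. The compression of $A^{\otimes N}$ to $H_S^{\otimes N}$ is the tensor power of the compression of $A$ to $H_S$. With $\bar E=\sum_{j\notin S}E_j$ and $\lambda^2=n\exp(-N/(16n^6))$, we obtain
$$\langle z,\bar Ez\rangle\le\lambda^2\|z\|^2\qquad(z\in H_S^{\otimes N}).\tag{8}$$
Consequently $\|Ez\|\le\lambda\|z\|$ for such $z$ whenever $0\preceq E\preceq\bar E$, because then $E^2\preceq E$.

For $i\in S$, define $E_i^S$ like $E_i$, but choose the winner among $S$ only. If the two winners differ, the overall winner lies outside $S$. Hence $0\preceq E_i^S-E_i\preceq\bar E$.

The definition of $E_i^S$ does not distinguish the symbols outside $S$. It is therefore a sum of tensor products of the operators $M_k$ with $k\in S$ and $I-\sum_{k\in S}M_k$. All of these preserve $H_S$. Using also $E_j\preceq\bar E$ for $j\notin S$, we get
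$$\operatorname{dist}(E_iz,H_S^{\otimes N})\le\lambda\|z\|\qquad(z\in H_S^{\otimes N},\ i\in[n]).\tag{9}$$
Both (8) and (9) are trivial for $S=\emptyset$.

**Step 2: an approximate solution.** Put $q_i=\langle z,E_iz\rangle$ and
$$\psi_0(z,a)=\sum_{i=1}^n\frac{a_iq_i}{\sqrt{q_i+a_i^2}} .$$
Summand $i$ equals $\phi_B(E_i^{1/2}z,a_i)$, where $B$ is the inner product. The map $z\mapsto(E_i^{1/2}z)_i$ is an isometry. So $\psi_0$ is $C$-smooth and positively $2$-homogeneous. By (7), $\nabla_a\psi_0(z,0)=(\sqrt{q_i})_i$, a nonnegative vector of norm $\|z\|$.

Differentiation gives $\nabla_z\psi_0=\sum_i\mu_iE_iz$ with $|\mu_i|\le2$. Also $\partial_{a_j}\psi_0=\sqrt{q_j}$ when $a_j=0$. By (8) and (9),
$$\operatorname{dist}(\nabla\psi_0(p),V_S)\le(2n+1)\lambda\|p\|\qquad(p\in V_S).\tag{10}$$

**Step 3: angles.** The tags are linearly independent, so $V_S\cap V_{S'}=V_{S\cap S'}$. We check (4) with $\kappa=2n$.

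Let $x=\sum_{i\in S'}\alpha_iu_i$, and let $\alpha'$ be the restriction of $\alpha$ to $S'\setminus S$. The coordinates $e_i$ with $i\in S'\setminus S$ show that $\operatorname{dist}(x,H_S)\ge\sqrt{\beta/2}\,\|\alpha'\|$. Also $\operatorname{dist}(x,H_{S\cap S'})\le\sqrt n\,\|\alpha'\|$. This proves (4) for the spaces $H_S$.

Equivalently, the compression of $P_{H_S}$ to $H_{S'}$ is the identity on $H_{S\cap S'}$, and its other eigenvalues lie in $[0,1-\kappa^{-2}]$. This property passes to tensor powers. Adding the coordinate subspaces $\mathbb R^S$ preserves (4).

**Step 4: exact invariance.** Multiply $\psi_0$ by a smooth radial cutoff that equals $1$ near the unit sphere and vanishes outside the ball of radius $2$. Divide by a constant to make the product $1$-smooth. By (10), its gradient on $V_S$ is within $Cn\lambda$ of $V_S$.

Let $\delta$ be a small absolute constant. Choose a power of two $N\le Cn^8$ with $Cn\lambda\le\delta(50n)^{-n}$. Apply Lemma A.2 with $\operatorname{rk}V_S=|S|$ and undo the division. We obtain a $C$-smooth $\psi_1$ whose gradient preserves every $V_S$. On the unit sphere, its value and gradient are within $C\delta$ of those of $\psi_0$.

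Finally, set $\psi(p)=\|p\|^2\psi_1(\hat p)$, where $\hat p=p/\|p\|$. Then
$$\nabla\psi(p)=\|p\|\big[2\psi_1(\hat p)\hat p+(I-\hat p\hat p^\top)\nabla\psi_1(\hat p)\big].$$
The bracket is bounded and Lipschitz on the sphere, so $\psi$ is $C$-smooth. The formula gives (a). It also gives $\|\nabla\psi(p)-\nabla\psi_0(p)\|\le C\delta\|p\|$, which is (b) for small $\delta$. ∎

### A.3 The hard functions

**Levels.** For each $k=0,\dots,m-1$ in turn, take the $J+1$ spaces
$$\bigoplus_{v\in[n]^k}H^{\otimes2},\quad\bigoplus_{v\in[n]^k}H^{\otimes4},\quad\dots,\quad\bigoplus_{v\in[n]^k}H^{\otimes N},\quad\mathbb R^{[n]^{k+1}} .$$
Call the resulting spaces $X_1,\dots,X_D$, so that $D=m(J+1)\le Cm\log n$. Let $X$ be their direct sum, and write $z=(z^1,\dots,z^D)$. We add a constant scalar $z^0=1$, indexed by the empty word.

Each level carries a closed convex cone. On a scalar level, it is the nonnegative orthant. On a tensor level, each block is a square matrix, and the cone requires every block to be symmetric positive semidefinite.

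Let $y^+$ be the projection of $y$ onto the cone, and let $y^-=y-y^+$. Then $y^+\perp y^-$, and $\frac12\|y^\pm\|^2$ has the $1$-Lipschitz gradient $y^\pm$. For $r$ in the cone, $\langle y^+,r\rangle\ge0\ge\langle y^-,r\rangle$. Hence, for $M\ge0$,
$$\|M(y^+-y^-)+r\|\ge\sqrt{M^2\|y\|^2+\|r\|^2}\ge\tfrac12\big(M\|y\|+\|r\|\big).\tag{11}$$
The same holds on any direct sum of levels.

**Links.** For $x$ on level $\ell-1$ and $y$ on level $\ell$, define $\Lambda_{\ell,i}(x,y)$ as follows.

- *Tagging*, from a scalar level to the next tensor level: $\sum_v\phi_{B_{v,i}}(x_v,y_v)$, where $B_{v,i}(s,s)=s^2\,\mathbf 1\{i\in W(v)\}\,u_i\otimes u_i$.
- *Squaring*, between tensor levels: $\sum_v\phi_B(x_v,y_v)$, where $B(x,x)=x\otimes x$.
- *Reading*, from a last tensor level to a scalar level: $\sum_v\psi\big(x_v,(y_{vj})_{j\in[n]}\big)$.

Different summands use disjoint variables. So each link is $C$-smooth and positively $2$-homogeneous. Let $\Lambda_\ell$ be the mean of $\Lambda_{\ell,i}$ over $i$.

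For every unit $x$, there is $r$ in the cone of $X_\ell$ with
$$\|r\|\ge\tfrac13,\qquad\|\nabla_y\Lambda_\ell(x,0)-r\|\le\tfrac1{100}.\tag{12}$$
For reading, this is Lemma A.3(b). For squaring, it follows from (7). For tagging, block $v$ of the gradient is $\frac{|x_v|}n\sum_{i\in W(v)}u_i\otimes u_i$. This matrix is positive semidefinite, and its $(0,0)$ entry is at least $\frac{1-\beta}{1+\beta}|x_v|\ge\frac13|x_v|$.

**Assembly.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$. Define
$$\Psi_i(z)=\sum_{\ell=1}^D\Big(1-\chi\big(\tfrac14\|z^{\ell-1}\|^2\big)\Big)\,\chi\big(\|z^{\ge\ell}\|^2\big)\,\Lambda_{\ell,i}\Big(\frac{z^{\ell-1}}{\|z^{\ell-1}\|},z^\ell\Big).$$
Term $\ell$ is supported where $\|z^{\ell-1}\|^2\ge\frac12$ and $\|z^{\ge\ell}\|^2\le\frac14$. These closed regions are pairwise disjoint, and the arguments of the link are bounded on each. Hence $|\Psi_i|$, $\|\nabla\Psi_i\|$ and the smoothness constant of $\Psi_i$ are at most an absolute constant $C_0$.

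Fix a smooth nondecreasing $g$ with $g(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$. With $M=2(C_0+1)$, let
$$\Phi_i(z)=\frac12\|z\|^2+\frac M2\sum_{\ell=1}^D\Big(\|(z^\ell)^-\|^2-g\big(\|(z^\ell)^+\|^2\big)\Big)-\Psi_i(z).$$
Write $\Phi$ and $\Psi$ for the means over $i$.

**Lemma A.4.** These functions have the following properties.

(a) Each $\Phi_i$ is $C$-smooth, with $\|\nabla\Phi_i(0)\|\le C$. Moreover, $\Phi(0)-\inf\Phi\le CD$ and $\langle\nabla\Phi(z),z\rangle\ge\|z\|^2-C\|z\|-CD$.

(b) $\frac1n\sum_i\|\nabla\Phi_i(z)-\nabla\Phi(z)\|^2\le C\beta$ for all $z$.

(c) If $\|z^D\|<1$, then $\|\nabla\Phi(z)\|\ge\frac17$.

(d) For each sequence in $\mathcal O$, there are subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ of $X$, all orthogonal to $X_D$, with $\nabla\Phi_{i_t}(V_t)\subseteq V_t$.

*Proof.* (a) Use the bounds on $\Psi_i$. The function $g$ is bounded, and $q\mapsto g'(\|q\|^2)q$ is Lipschitz and vanishes for $\|q\|^2\ge2$. So the $g$-term of each level is $C$-smooth and contributes at least $-C$ to both $\Phi(z)$ and $\langle\nabla\Phi(z),z\rangle$. The terms $\|(z^\ell)^-\|^2$ contribute nonnegatively to both.

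(b) Only tagging links depend on $i$, and at most one link is active at $z$. Let $p$ be its argument, so $\|p\|^2\le\frac54$. Put $\Delta_i=\Lambda_{\ell,i}-\Lambda_\ell$, and let $\bar B_v$ be the mean of $B_{v,i}$. Euler's identity gives $2\Delta_i(p)=\langle\nabla\Delta_i(p),p\rangle$. Therefore
$$\|\nabla\Phi_i(z)-\nabla\Phi(z)\|^2\le C\|\nabla\Delta_i(p)\|^2\le C\sum_v\|B_{v,i}-\bar B_v\|^2\|p_v\|^2 .$$
At most $\beta n$ indices are missing from $W(v)$, and $\|u_i\otimes u_i-e_0\otimes e_0\|^2\le2\beta$. Comparing with $e_0\otimes e_0$ shows that the mean of $\|B_{v,i}-\bar B_v\|^2$ over $i$ is at most $3\beta$.

(c) Let $\ell\ge1$ be minimal such that $\|(z^j)^+\|<1$ for all $j\ge\ell$. Then $\ell\le D$ and $\|z^{\ell-1}\|\ge1$. With $y=z^{\ge\ell}$,
$$-\nabla_y\Phi(z)=M(y^+-y^-)-y+\nabla_y\Psi(z).$$
At the point obtained by setting $y=0$, only link $\ell$ is active and both of its cutoffs equal $1$. By (12) and smoothness, $\nabla_y\Psi(z)$ is within $C_0\|y\|+\frac1{100}$ of a cone vector $r$ with $\|r\|\ge\frac13$. Now (11) gives
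$$\|\nabla\Phi(z)\|\ge\tfrac12M\|y\|+\tfrac16-(C_0+1)\|y\|-\tfrac1{100}\ge\tfrac17 .$$

(d) Let $\mathcal T_t$ be the set of admissible words that occur in $(i_1,\dots,i_t)$, including the empty word. It is closed under prefixes and grows with $t$. If $v\in\mathcal T_t$ has length below $m$ and $i_t\in W(v)$, then $vi_t\in\mathcal T_t$.

Put $S(v)=\{j:vj\in\mathcal T_t\}$. Let $V_t$ consist of the points whose scalar levels are supported on $\mathcal T_t$ and whose tensor blocks at $v$ lie in the corresponding tensor power of $H_{S(v)}$. By Lemma A.1, $V_t\perp X_D$.

The space $V_t$ is closed under rescaling individual levels. It is also closed under the cone projections, since the positive part of the symmetrization of a matrix in $Z\otimes Z$ lies in $Z\otimes Z$. It remains to check the links block by block. If $v\notin\mathcal T_t$, both arguments vanish and so does the gradient. For $v\in\mathcal T_t$:

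- *Tagging.* The scalar $x_v$ is unrestricted. The $y_v$-gradient is a combination of $y_v$ and $\mathbf 1\{i_t\in W(v)\}\,u_{i_t}\otimes u_{i_t}$. If the indicator is $1$, then $i_t\in S(v)$.
- *Squaring.* Let $x_v\in Z$ and $y_v\in Z\otimes Z$. The $x_v$-gradient is a combination of $x_v$ and $(y_v+y_v^\top)x_v$. The $y_v$-gradient is a combination of $y_v$ and $x_v\otimes x_v$.
- *Reading.* Apply Lemma A.3(a) with $S=S(v)$. ∎

### A.4 Proof of Theorem 5.1

**Regularization.** Fix an absolute constant $C_1\ge1$ such that each $\Phi_i/C_1$ is $1$-smooth. For each $i$, collect the spaces $V_t$ from Lemma A.4(d) with $i_t=i$, over all sequences in $\mathcal O$. Add $X$ and all intersections.

This family is finite, so (4) holds for some finite $\kappa$. All its members are invariant under $\nabla\Phi_i$. Apply Lemma A.2 to $\Phi_i/C_1$, with dimension as the rank and $\delta=\sqrt\beta/(56C_1)$. We get functions $G_i$ that satisfy (5) with a common radius $\eta\in(0,1)$. Let $G$ be their mean and $\tilde\Phi=\|\cdot\|^2-G$.

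**Embedding.** Let $R=C'D$ for a large absolute constant $C'$. Fix a smooth $\xi$ with $0\le\xi'\le1$, such that $\xi(t)=t$ on $[0,1]$ and $\xi$ is constant on $[2,\infty)$. Put
$$\rho(x)=R\,\xi(\|x\|/R)\,x/\|x\| .$$
This map is the identity on the ball of radius $R$, and $\|\rho(x)\|\le\min\{\|x\|,2R\}$. Its first derivative has norm at most $1$, and its second at most $C/R$.

For a linear isometry $U:X\to\mathbb R^d$, define
$$f_i(x)=\|x\|^2-G_i(z),\qquad z=U^\top\rho(x).$$
Since $\|\nabla G_i(z)\|\le CR$ for $\|z\|\le2R$, each $f_i$ is $C$-smooth. By Lemma A.4(b) and the choice of $\delta$, the variance is at most $C\beta$. Also $f(x)\ge\tilde\Phi(z)$, with equality at $0$. Hence $f(0)-\inf f\le CD$.

We claim that
$$\|z^D\|<1\ \Longrightarrow\ \|\nabla f(x)\|\ge c_1:=\frac1{14C_1}.\tag{13}$$
If $\|x\|\le R$, then $U^\top\nabla f(x)=\nabla\tilde\Phi(z)$. By Lemma A.4(c), this has norm at least $1/(7C_1)-4\delta\ge c_1$.

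If $\|x\|>R$, Lemma A.4(a) gives
$$\langle\nabla G(z),z\rangle\le(2-1/C_1)\|z\|^2+C\|z\|+CD .$$
Here $\max\{R,\|z\|\}\le\|\rho(x)\|\le\|x\|$. So the radial derivative of $f$ is
$$2\|x\|-\xi'(\|x\|/R)\,\frac{\langle\nabla G(z),z\rangle}{\|\rho(x)\|}\ge\frac R{C_1}-C-\frac{CD}R\ge1$$
for large $C'$. This proves (13).

**Arbitrary methods.** Draw $U$ uniformly, independently of the seed. Fix a sequence in $\mathcal O$, and with it the deterministic spaces $V_t$. Consider the *ideal run*, in which call $t$ is answered with the value and gradient of
$$x\mapsto\|x\|^2-G_{i_t}\big(P_{V_t}U^\top\rho(x)\big).$$
This function depends on $U$ only through its restriction to $V_t$. Since the spaces are nested, the query $x_t$ of the ideal run is determined by the seed and $U|_{V_t}$.

Condition on these. For a unit vector $e\perp V_t$, the vector $Ue$ is uniform on the unit sphere of $(UV_t)^\perp$. Summing over an orthonormal basis of $V_t^\perp$ gives
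$$\mathbb E\operatorname{dist}\big(U^\top\rho(x_t),V_t\big)^2\le\frac{4R^2\dim X}{d-\dim X}.$$
The same bound holds for the output, with the last space of the sequence.

Neither $\eta$, $R$ nor $X$ depends on $d$. Apply Markov's inequality and a union bound over the at most $(T+1)|\mathcal O|$ points. For large $d$, with probability at least $0.99$, all these distances are below $\eta$.

On this event, (5) shows that the ideal function agrees with $f_{i_t}$ in a neighborhood of $x_t$. By induction, the real and ideal runs coincide for every sequence in $\mathcal O$. Since $V_t\perp X_D$, every query and output has $\|z^D\|<\eta<1$, so (13) applies. By averaging, some fixed $U$ gives this conclusion with probability at least $0.99$ over the seed.

**Scaling.** Let $C_2$ be an absolute bound on the smoothness of the $f_i$. Replace $f_i$ by
$$x\mapsto\frac{La^2}{C_2}f_i(x/a),\qquad a=\frac{2C_2\sqrt\varepsilon}{c_1L}.$$
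The new components are $L$-smooth, and the gradient bound (13) becomes $2\sqrt\varepsilon$. The variance is at most $C\beta\varepsilon\le Cc\,\sigma^2$. The initial gap is at most $CD\varepsilon/L\le Cc\,F_0$. For small $c$, Assumption 4.1 holds. ∎

## B Proofs for the Special Cases

**Corollary 5.2.** Let $w=\lfloor\beta n/32\rfloor$. The hypotheses give $w\ge1$ and $m\ge n\log n$. Suppose the method makes at most $mw$ visits.

Group the visits into $m$ consecutive blocks of $w$. Calls during a block involve only components loaded in that block or the previous one. The access sequence therefore follows a schedule of width $2w$ determined by $\pi$. Hence
$$\mathcal N(\mathcal O;m,2w)\le n!<4^m\le\Big(\frac{\beta n}{8w}\Big)^m .$$
Theorem 5.1 applies, and $mw=\Omega(\beta nK/\log n)$. ∎

**Corollary 5.3.** Here $\beta=\frac12$ and $n!\le2^m$. Cut the cycle into $128$ arcs of nearly equal size. Each size lies between $n/256$ and $w:=\lceil n/128\rceil\le n/64$.

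Suppose $P+s\le m/300$. Cut the access sequence at every seek and every arc boundary. This gives at most $2(s+1)+256P\le m$ segments, each inside one arc. Pad with empty segments on successive arcs to reach $m$.

Each segment uses the successor of the previous arc, unless it is the first segment or starts with a seek. The schedule is thus determined by $\pi$, the set of exceptional segments, and their arcs. Therefore
$$\mathcal N(\mathcal O;m,w)\le n!\cdot2^m\cdot128^{\,1+m/300}<8^m\le\Big(\frac{\beta n}{4w}\Big)^m ,$$
and Theorem 5.1 applies. ∎

**Corollary 5.4.** Again $\beta=\frac12$. Let $w=\lfloor2^{-b/m}n/9\rfloor$; the claim is trivial if $w=0$. Any sequence of at most $mw$ calls follows a schedule of length $m$ and width $w$. Hence
$$\mathcal N(\mathcal O;m,w)\le2^b<\Big(\frac n{8w}\Big)^m ,$$
and Theorem 5.1 applies. ∎
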